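# A Converse to the Chain Graph Factorization Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which lists of conditional independence assertions can be replaced by a formula. A formula builds a joint valuation from freely chosen valuations by the combination, marginalization, and removal operators of valuation-based systems. It may use hidden variables of any finite size, repeat its inputs, and nest removals. We work with strictly positive probabilities, and one formula must serve for all finite frames. Suppose the list is read from a Lauritzen–Wermuth–Frydenberg chain graph with hidden variables (this covers all ancestral graphs), or consists of unconditional independences. We show that some formula generates the distributions satisfying the list, or even a dense subset of them, iff the list is equivalent to a chain graph on the observed variables alone. For arbitrary lists, we prove the same for formulas that use removal only for conditioning and never reuse a deleted variable, and we give a necessary condition that applies to all formulas.

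## 1 INTRODUCTION

The connection between conditional independence and factorization underlies the theory of graphical models [Pearl 1988, Lauritzen 1996]. In valuation-based systems (VBS), Shenoy [1992] takes factorization as the definition of independence. Part of his motivation is constructive. Someone who asserts an independence can specify two smaller valuations freely and combine them. The result always satisfies the assertion, and every joint valuation that satisfies the assertion arises in this way.

When can the same be done for several assertions at once? For positive probabilities, it can be done for undirected graphs, by the Hammersley–Clifford theorem, and for directed acyclic graphs, by the chain rule. Both are special cases of the factorization theorem for chain graphs [Lauritzen and Wermuth 1989, Frydenberg 1990]. Once some variables are hidden, the assertions about the remaining ones need richer graphs, such as ancestral graphs [Richardson and Spirtes 2002, Sadeghi 2016]. The standard parametrizations of these models are of a different kind. They use alternating sums of parameters that cannot be chosen freely [Evans and Richardson 2014], or they are inverted by iteration [Evans and Richardson 2013].

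Could a more elaborate use of the three VBS operators do better? We show that it cannot. Among the independence models of chain graphs with hidden variables, the only ones that have a formula are those already covered by the chain graph factorization theorem. Probability theory is a VBS, so no other factorization theorem of this kind for these models can follow from the VBS axioms.

The closest earlier result is due to Evans [2023]. He showed that the observed margin of a directed acyclic graph with hidden variables is free of inequality constraints iff it is the model of such a graph without hidden variables. His proof draws on inequalities of Bell's type [Bell 1964, Fritz 2012]. It concerns one formula for each graph, the marginal of a product of conditionals. General formulas need not obey Bell's inequality, as Example 2.1 shows. Our main new tool is a coupling, Lemma 4.1, that applies to all of them.

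Section 2 gives the definitions and the main theorem. Section 3 represents formulas by diagrams. Section 4 derives a condition that every list with a formula must satisfy. Section 5 uses this condition to prove the main theorem, and Section 6 states what remains open.

## 2 FORMULAS AND INDEPENDENCE MODELS

In this section, we fix our terminology and state the main theorem.

**Valuations** Each variable has a nonempty finite frame of states. A *valuation* for a set $s$ of variables is a strictly positive function on the configurations of $s$. We identify proportional valuations, and normalize them when we speak of probabilities or limits. Combination $\oplus$ is multiplication, removal $\otimes$ is division, and the marginal $\sigma^{\downarrow r}$ is obtained by summing over the variables outside $r$. We fix a finite set $\mathcal X$ of *observed* variables. All others are *hidden*.

**Assertions** An *assertion* is a statement $X\perp Y\mid c$ about observed variables, and its *scope* is $c\cup\{X,Y\}$. A statement $r\perp s\mid t$ about sets is equivalent to the assertions with $X\in r$, $Y\in s$, and $t\subseteq c\subseteq(r\cup s\cup t)-\{X,Y\}$. The *model* $M=M(\Sigma)$ of a list $\Sigma$ of assertions consists of all valuations for $\mathcal X$, on all frames, that satisfy $\Sigma$.

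**Definition 2.1** (*Formulas*) A *formula* is a finite expression built by $\oplus$, $\otimes$, and $\downarrow$ from symbols, called *inputs*, that have fixed domains. Its *values* are obtained by choosing frames for all variables and valuations for the inputs. A formula with domain $\mathcal X$ *generates* $\Sigma$ if its values are exactly the members of $M$. It *densely generates* $\Sigma$ if its values lie in $M$ and every member of $M$ is a limit of values. The hidden frames may grow along the approximating sequence.

A *network formula* is built by combination, marginalization, and the conditioning operation $\sigma\mapsto\sigma\otimes\sigma^{\downarrow r}$, subject to one restriction. A variable deleted by a marginalization step inside one argument of a combination may not occur in the other argument.

**Restrictions** For $s\subseteq\mathcal X$, let $M_s$ consist of the valuations for $s$ that belong to $M$ when the other observed variables are given one-point frames. It is the model of the assertions $X\perp Y\mid c\cap s$, where $X\perp Y\mid c$ is in $\Sigma$ and $X,Y\in s$. If a formula densely generates $\Sigma$, then striking out the variables in $\mathcal X-s$ gives a formula that densely generates this restricted list.

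We call $s$ *solid* if no assertion of the restricted list has scope $s$. Two variables are *linked* if they form a solid set.

**Chain Graphs** A *chain graph* $\Gamma$ consists of an ordered family of connected undirected graphs, called *blocks*, and some arrows from earlier blocks to later ones. The *parents* of a block are the vertices that send arrows into it. A union of blocks is *ancestral* if it contains the parents of each of its blocks. We write $[s]$ for the least ancestral set containing $s$. The *moral graph* of an ancestral set is obtained from the induced subgraph by joining any two parents of a block and ignoring directions.

Suppose the vertices of $\Gamma$ are the variables in $\mathcal X$ and some hidden variables. Let $\Sigma(\Gamma)$ list the assertions $X\perp Y\mid c$ for which $c$ separates $X$ from $Y$ in the moral graph of $[c\cup\{X,Y\}]$. We call such a list *graphical*, and write $M(\Gamma)$ for its model.[^1]

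We use two classical results [Frydenberg 1990, Lauritzen 1996]. A valuation *factors over* an undirected graph if it is a combination of valuations for complete sets. The first result says that this holds iff each nonadjacent pair is independent given all other variables, and that every separation is then an independence. The second says that, if the chain graph $G$ has no hidden vertices, then $\Sigma(G)$ is generated by

$$\bigoplus_t\ \bigl(\varphi_t\otimes\varphi_t^{\downarrow p(t)}\bigr).\tag{2.1}$$

Here $t$ ranges over the blocks and $p(t)$ is the set of parents of $t$. The valuation $\varphi_t$ combines one input for each complete set of the undirected graph on $t\cup p(t)$ in which $p(t)$ has been made complete.

The following is our main result.

**Theorem 2.1** (*Converse Factorization*) Suppose $\Sigma$ is graphical, or consists of unconditional independences $r\perp s$. The following statements are equivalent.

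(i). Some formula generates $\Sigma$.

(ii). Some formula densely generates $\Sigma$.

(iii). $M(\Sigma)=M(G)$ for a chain graph $G$ with vertex set $\mathcal X$.

For an arbitrary list $\Sigma$, the statements are equivalent if "formula" is replaced by "network formula."

Since (2.1) is a network formula, only the implication from (ii) to (iii) needs proof. The next example shows why Bell's inequality does not suffice.

**Example 2.1** Let $\Sigma$ consist of $\{X,A\}\perp Y$ and $X\perp\{B,Y\}$. Let $L$ and $Z$ be hidden. From inputs, form distributions $\xi(x),\eta(y),\pi(l)$ and conditionals $\alpha(a|x,l)$, $\beta(b|y,l)$, $\kappa(z|l,x,y)$. Put $\kappa^*=(\pi\oplus\kappa)\otimes(\pi\oplus\kappa)^{\downarrow\{Z,X,Y\}}$ and

$$\tau=\xi\oplus\eta\oplus\bigl((\pi\oplus\alpha\oplus\kappa)^{\downarrow\{A,Z,X,Y\}}\oplus\kappa^*\oplus\beta\bigr)^{\downarrow\{A,B,X,Y\}}.$$

This formula draws $L$, draws $A$ and $Z$, redraws $L$ from its posterior, and then draws $B$. Both draws of $L$ have distribution $\pi$ given $X$ and $Y$, so every value satisfies $\Sigma$.

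Now let $X,Y,L$ be fair bits. In the limit, let $A$ and $B$ copy $L$, and let $Z$ copy $L$ unless $X=Y=1$, in which case $Z$ is constant. Then $A+B=XY$ modulo 2 with probability $7/8$. With a single draw of a hidden common cause, this probability is at most $3/4$ [Clauser et al. 1969].

## 3 DIAGRAMS

In this section, we develop a tool for reading off the assertions that hold for all values of a formula.

**Diagrams and Atoms** These are defined together by recursion. A *diagram* has finitely many vertices, each labeled by a variable called its *type*. Several vertices may have the same type. It has finitely many edges, of two kinds.

- An *input edge* consists of an input, a vertex for each variable in its domain, and a nonzero integer exponent.
- A *divisor edge* consists of an atom and a positive multiplicity. The free vertices of the atom form a nonempty set of vertices of the diagram, and they are the vertices of the edge.

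Equal edges are merged by adding exponents or multiplicities. Two vertices are *adjacent* if they lie on a common edge.

For a nonempty connected set $P$ of vertices, let $\partial P$ be the set of its neighbors outside $P$. Let $\langle P\rangle$ be the diagram on $P\cup\partial P$ formed by the edges that meet $P$. We call $P$ its *bound* vertices and $\partial P$ its *free* vertices, and we ignore renamings of bound vertices. The set $P$ is a *pendant* if $\langle P\rangle$ is a divisor edge of the diagram. We call $\langle P\rangle$ an *atom* if no subset of $P$ is a pendant of $\langle P\rangle$. The *depth* of an atom is one more than the largest depth of its divisor edges, or 1 if it has none.

**Values** The *weight* of a configuration of the vertices is the product of the input edges, raised to their exponents, divided by the values of the divisor edges, raised to their multiplicities. For a set $t$ of vertices, called free, $|D|_t$ is the sum of the weight over the states of the other vertices. The value of an atom is this sum over its bound vertices.

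**Cancellation** To *cancel* a pendant $P$, delete $P$ and the edges that meet it, and lower the multiplicity of $\langle P\rangle$ by one. Call the result $D-P$. The weight of $D$ is the weight of $D-P$ times a conditional distribution of $P$ given $\partial P$. Hence $|D|_t=|D-P|_t$ if $P$ avoids $t$. The reverse step, which attaches a fresh copy of an atom and raises its multiplicity, is called *unfolding*. We say $D$ is *$t$-reduced* if no pendant avoids $t$.

**Lemma 3.1** (*Cancellation*)

(i). Distinct pendants $P$ and $P'$ are disjoint and nonadjacent. The set $P'$ remains a pendant of $D-P$ unless $\langle P'\rangle=\langle P\rangle$.

(ii). All maximal sequences of cancellations avoiding $t$ have the same length and, up to renaming of vertices outside $t$, the same result $D_t$.

*Proof.* Suppose $\langle P\rangle$ is at least as deep as $\langle P'\rangle$. Then the divisor edge $\langle P\rangle$ cannot meet $P'$, so $P'$ avoids $\partial P$. Being connected, $P'$ is either contained in $P$, or disjoint from it and nonadjacent to it. If $P'$ were a proper subset of $P$, then $\partial P'$ would meet $P$, and $P'$ would be a pendant of the atom $\langle P\rangle$. This is impossible, and (i) follows.

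If $\langle P'\rangle=\langle P\rangle$, then $D-P$ and $D-P'$ differ by a renaming. Otherwise the two cancellations commute. So (ii) follows by induction on the number of vertices. ∎

Distinct pendants with $\langle P'\rangle=\langle P\rangle$ are called *twins*. The two draws of $L$ in Example 2.1 give rise to twins.

A *monomial* is a product of integer powers of input edges and atoms on a set of free vertices. If $D$ is $t$-reduced, then $|D|_t$ is a monomial. Its factors are the input edges inside $t$, the atoms formed by the components outside $t$, and the inverses of the divisor edges inside $t$. No atom occurs with both signs, so this monomial determines $D$.

Every formula with domain $t$ is proportional to $|D|_t$ for a $t$-reduced diagram $D$. For combination, glue two diagrams along their common free vertices and reduce. For marginalization, shrink $t$ and reduce. For removal, combine with the inverse monomial. Factors without free vertices are constants and may be dropped.

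The next lemma shows that there are no cancellations other than these.[^2]

**Lemma 3.2** Distinct monomials are linearly independent as functions of the frames, the inputs, and the states of the free vertices.

*Proof. Step 1: masses.* Give each state a mass, and multiply each summand by the masses of its bound states. A linear relation persists for positive integer masses, by duplicating states. Its terms are rational in the masses, so it persists for all nonnegative masses with positive total on each frame. Call a relation *valid* if it holds whenever the free vertices are put at distinct states of mass zero. We show by induction on $d$ that a valid relation whose atoms have depth at most $d$ is trivial.

Every input edge of an atom contains a bound vertex. So atoms do not depend on the input entries at tuples of states of mass zero. Therefore the terms with a given product of input edges form a valid relation by themselves. This settles $d=0$.

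*Step 2: derivatives.* Add a new state, and differentiate a valid relation with respect to its mass at zero. The result is a valid relation with one more free vertex. The derivative of $e^{-m}$ is $-me^{-m-1}e'$, so the terms in the derivative of $|D|_t$ arise as follows. Choose $l\ge0$. Unfold a divisor edge of $D$ into a copy $P_1$, then a divisor edge meeting $P_1$ into a copy $P_2$, and so on up to $P_l$. Finally, make free one vertex of the right type in $P_l$, or outside $t$ if $l=0$. Every such choice occurs, with a coefficient of sign $(-1)^l$.

If $D$ is reduced, so is each term. Indeed, after $i\geq1$ unfoldings, $P_i$ is the only pendant avoiding $t$. Any other one is nonadjacent to $P_i$ by Lemma 3.1. It was thus a pendant before the last unfolding, because the unfolded edge was already present. For $i=1$ there was no such pendant, and for $i>1$ the only one was $P_{i-1}$, which is adjacent to $P_i$.

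*Step 3: lowering the depth.* Suppose $d\ge1$, and take a nontrivial valid relation. After multiplying by a monomial, we may assume that no atom has a negative exponent. Its terms are then multiples of $|F|_t$ for distinct $t$-reduced diagrams $F$ whose divisor edges have depth less than $d$. The *core* of $F$ is the set of vertices outside $t$ that lie on divisor edges of depth $d-1$. For $d=1$, it is the set of all vertices outside $t$. Choose a term $F$ with a core of maximum size.

Let $N$ bound the number of vertices in each diagram and each nested atom of the relation. Form $F^*$ by unfolding every divisor edge of $F$ exactly $2N+1$ times, and treating each new divisor edge in the same way. Differentiate the relation once for each vertex of $F^*$ outside $t$, in order of creation. Retain the terms whose input edges on free vertices are exactly those of $F^*$. They form a valid relation. One of them is $F^*$ itself, with all vertices free.

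We claim that, in a retained term coming from $F'$, the whole core of $F'$ is free. For $d=1$, this follows by counting vertices. For $d\ge2$, consider the graphs formed by input edges on the vertices outside $t$. Define the *height* of a graph as the least number of rounds needed to empty it, where a round deletes at most $N$ vertices from each component. A subgraph has no greater height. Induction on $j$ gives two facts.

- A copy of an atom of depth $j$, together with any copies descending from it, has height at most $j$. To see this, delete its own vertices first.
- In $F^*$, such a family is connected and is adjacent to each free vertex of the atom. Its height is at least $j$, since for $j>1$ the first round leaves some family of depth $j-1$ intact.

By the first fact, an unfolding of $F'$ has height at most $d-1$ once the core of $F'$ is deleted. The families of depth $d-1$ are then cut off from everything else, and one round reduces the rest to families of depth at most $d-2$.

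The graph of $F^*$ is a subgraph of the graph of the retained term. Each core vertex $z$ of $F$ is adjacent to $2N+1$ disjoint connected families of height $d-1$. More than $N$ of them avoid the core of $F'$. Together with $z$, these form a connected graph of height at least $d$. So $z$ must lie in the core of $F'$. The core of $F$ has maximum size, and the claim follows.

*Step 4: conclusion.* By the claim, the retained terms contain only atoms of depth at most $d-1$. By induction, the coefficients of the terms equal to $F^*$ sum to zero. If such a term comes from $F'$, then $F^*$ reduces relative to $t$ both to $F$ and to $F'$. By Lemma 3.1, $F'=F$, and the number of unfoldings is the same for all these terms. So their coefficients are nonzero and have the same sign, a contradiction. ∎

**Lemma 3.3** (*Separation*) An assertion $X\perp Y\mid c$ with scope $t$ holds for all values of $|D|_t$ iff every path from $X$ to $Y$ in $D_t$ meets $c$.

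*Proof.* The condition on paths says that no factor of the monomial $f=|D_t|_t$ contains both $X$ and $Y$. This implies the assertion. Conversely, take new free vertices $X'$ and $Y'$ of the same types. The assertion gives $f(X,Y)f(X',Y')=f(X,Y')f(X',Y)$. A factor containing both $X$ and $Y$ would occur only on the left, contrary to Lemma 3.2. ∎

## 4 A NECESSARY CONDITION

In this section, we show that two marginals of a formula can be simulated together from independent sources of randomness. The simulation changes their joint distribution, but events that were very unlikely remain unlikely.

Fix the frames and inputs of a diagram $D$. Let $x$ be a random configuration of its vertices, with probability proportional to the weight.

**Lemma 4.1** (*Coupling*) Suppose $D$ has $n$ vertices, and suppose $b\subseteq t_1\cap t_2$ are sets of vertices. There are independent random variables, called *sources*, that are independent of $x_b$, and a random configuration $y$ of $t_1\cup t_2$ with $y_b=x_b$. Each other $y_z$ is a function of a specified set of sources and coordinates of $x_b$, and the following statements hold.

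(i). For $i=1,2$, $y_{t_i}$ has the distribution of $x_{t_i}$.

(ii). For all functions $f,g$ with values in $[0,1]$,
$$\mathrm E\,f(y_{t_1})g(y_{t_2})\le\bigl(\mathrm E\,f(x_{t_1})g(x_{t_2})\bigr)^{2^{-n}}.$$

(iii). Suppose $z\in t_i-b$, and let $C$ be its component in $D_{t_i}$ after the vertices of $b$ are deleted. Then $y_z$ uses only coordinates of $x_b$ adjacent to $C$. It shares no source with any vertex of $t_i-b$ outside $C$.

*Proof.* We use induction on $n$. If no pendant avoids $b$, then $D_{t_i}=D$. Given $x_b$, the components outside $b$ are independent, and each depends only on its neighbors in $b$. Use one source for each component.

Otherwise choose a pendant $P$ that avoids $b$. *If possible, choose one that avoids $t_1$ or avoids $t_2$.* Put $D'=D-P$. We define sets $t_1',t_2'$ of vertices of $D'$.

If $P$ avoids $t_i$, put $t_i'=t_i$, so that $D_{t_i}=D'_{t_i'}$. If $P$ meets $t_i$, put $u_i=(t_i-P)\cup\partial P$, and reduce $D'$ relative to $u_i$ to a diagram $E_i$. These cancellations avoid $\partial P$, so they can also be made in $D$. There they give $E_i+P$, the diagram $E_i$ with the pendant $P$ restored. By Lemma 3.1, a pendant of $E_i+P$ that avoids $t_i$ also avoids $u_i$, and so it must be a twin of $P$.

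*Case 1: there is no such twin for either $i$.* For each $t_i$ that meets $P$, put $t_i'=u_i$. Then $D_{t_i}=D'_{t_i'}+P$. Apply the induction hypothesis to $D'$. If $P$ meets neither set, we are done. Otherwise take a new source $\omega$, and put $y_P=\phi(\omega,y_{\partial P})$, where $\phi(\omega,\cdot)$ samples the conditional distribution of $P$ given $\partial P$.

Statement (i) is immediate. For (ii), apply the induction hypothesis for each fixed $\omega$, and average by Jensen's inequality. Statement (iii) holds because restoring $P$ merges it with precisely the components that meet $\partial P-b$.

*Case 2: there is such a twin $P'$, say for $i=2$.* Then some pendant of $D$ avoids $t_2$. It is the first one cancelled on the way to $E_2+P$, or $P'$ if none was cancelled. By our choice of $P$, it follows that $P$ avoids $t_1$.

Let $\theta:P\to P'$ be the renaming between the twins, and put $t_2'=(t_2-P)\cup\theta(t_2\cap P)$. Cancelling $P'$ from $E_2+P$ gives a renamed copy of $E_2$. Hence $D_{t_2}$ and $D'_{t_2'}$ agree under $\theta$. Apply the induction hypothesis to $D'$, and put $y_z=y_{\theta(z)}$ for $z\in t_2\cap P$. This gives (i) and (iii).

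For (ii), let $\bar f$ and $\bar g$ be the conditional expectations of $f(x_{t_1})$ and $g(x_{t_2})$ given $x_{u_2}$. Since $P$ avoids $t_1$ and $\partial P\subseteq u_2$, we have $\mathrm E\,f(x_{t_1})g(x_{t_2})=\mathrm E\,\bar f\bar g$. Given $x_{u_2}$, the twins have the same conditional distribution. So $\bar g$ is also the conditional expectation of $g(x_{t_2'})$. Therefore

$$\mathrm E\,f(x_{t_1})g(x_{t_2'})\le\mathrm E\min(\bar f,\bar g)\le\mathrm E\sqrt{\bar f\bar g}\le\bigl(\mathrm E\,f(x_{t_1})g(x_{t_2})\bigr)^{1/2}.$$

The induction hypothesis now gives (ii). ∎

The next theorem applies to all lists and all formulas.[^3]

**Theorem 4.1** (*Overlap*) Suppose some formula densely generates $\Sigma$. Suppose $X_1\perp Y_1\mid c_1$ and $X_2\perp Y_2\mid c_2$ have scopes $t_1$ and $t_2$, and both hold throughout $M_s$, where $s=t_1\cup t_2$. If $c_1\subseteq t_2$ and $c_2\subseteq t_1$, then $s$ is not solid.

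*Proof.* Suppose $s$ is solid. Let $\Delta=\{1,\dots,16\}^s$, and let $V$ be the vector space over the two-element field with basis $\{e_d:d\in\Delta\}$. A state of $Z\in s$ will consist of a *datum* $d_Z\in\{1,\dots,16\}$ and a *mask* $m_Z\in V$. Let $\tau^*$ be uniform on the configurations that satisfy

$$\sum_{Z\in s}m_Z=e_d,\qquad d=(d_Z)_{Z\in s}.\tag{4.1}$$

All proper marginals of $\tau^*$ are uniform. Since $s$ is solid, every positive mixture of $\tau^*$ with the uniform distribution lies in $M_s$. Hence $\tau^*$ is the limit of a sequence of values of the restricted formula. An assertion with scope $s$ would force $\tau^*$ to be uniform, so $t_1$ and $t_2$ are proper subsets of $s$.

For each value in the sequence, apply Lemma 4.1 to the diagram of the restricted formula, with $b=t_1\cap t_2$. By (ii), applied to each configuration that violates (4.1), $y$ satisfies (4.1) with probability $1-o(1)$. By (i), the distribution of $y_{t_i}$ tends to the uniform one. We may therefore make $x_b$ exactly uniform, at a cost of $o(1)$ in every probability. Now $y$ is a function of a *seed* $\sigma$ with independent coordinates: the sources, and the data and masks of the variables in $b$.

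Write $s-b=\{Z_1,\dots,Z_q\}$. Each $Z_l$ is one of the two variables $X_i,Y_i$ for exactly one $i$, so $2\le q\le4$. Let $W_l$ be the other of the two. If $W_l\in b$, let $J_l$ consist of the datum coordinate of $W_l$. Otherwise let $J_l$ be the set of sources of $W_l$. By Lemma 3.3 and statement (iii), $y_{Z_l}$ uses no coordinate in $J_l$.

Take independent seeds $\sigma^0,\dots,\sigma^q$. For $I\subseteq\{1,\dots,q\}$, form $\sigma_I$ as follows. Start from $\sigma^0$ and, for each $l\in I$ in increasing order, overwrite the coordinates in $J_l$ by those of $\sigma^l$. Each $\sigma_I$ has the distribution of a seed. So, with probability $1-o(1)$, all the configurations $y(\sigma_I)$ satisfy (4.1).

Add these $2^q$ equations. The masks of the variables in $b$ never change, and the mask of $Z_l$ does not depend on whether $l\in I$. So the left side vanishes. Hence $d(\sigma_I)=d(\sigma^0)$ for some nonempty $I$.

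Fix a nonempty $I$, let $l$ be its largest element, and condition on all seeds except $\sigma^l$. If $W_l\in b$, its datum at $\sigma_I$ is uniform. If $W_l\notin b$, all its sources come from $\sigma^l$, while $x_b$ is fixed. Its distribution is then that of $y_{W_l}$ given $x_b$, which tends to the uniform one. In both cases, $d(\sigma_I)=d(\sigma^0)$ has probability at most $1/16+o(1)$. There are at most 15 choices of $I$, so $1\le15/16$, a contradiction. ∎

For example, no formula densely generates the list in Example 2.1, the list $\{A\perp Y,\ B\perp Y\}$, or the list $\{A\perp Y,\ B\perp X\}$.

The following consequence turns pairwise independence into joint independence.

**Lemma 4.2** (*Splitting*) Suppose some formula densely generates $\Sigma$. Suppose $r_1$ and $r_2$ are disjoint, and no variable of $r_1$ is linked to one of $r_2$. Suppose that marginalization maps $M_s$ into $M_{s'}$ whenever $s'\subseteq s\subseteq r_1\cup r_2$ and $s'$ meets both sets. Then no $s\subseteq r_1\cup r_2$ that meets both sets is solid, and $(s\cap r_1)\perp(s\cap r_2)$ holds throughout $M_s$.

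*Proof.* We use induction on $s$. Every proper marginal of a member of $M_s$ splits into a factor inside $r_1$ and a factor inside $r_2$. If $s$ were solid, it would have at least three elements. Take $A,B$ on one side and $Y$ on the other, and put $c=s-\{A,B,Y\}$. Then $A\perp Y\mid c$ and $B\perp Y\mid c$ hold in $M_s$, contrary to Theorem 4.1.

So some assertion with scope $s$ holds in $M_s$. It expresses each member as a product and quotient of proper marginals. Hence each member splits. ∎

## 5 CHAIN GRAPHS

In this section, we prove Theorem 2.1. Until the end of Lemma 5.3, $\Sigma=\Sigma(\Gamma)$ is graphical. We may assume that the vertex set of $\Gamma$ is $v=[\mathcal X]$. Then every *terminal* block, that is, every block without children, contains an observed vertex.

For an ancestral set $a$, let $H(a)$ be the undirected graph on $a\cap\mathcal X$ that joins two vertices if the moral graph of $a$ has a path between them with hidden interior. If $a\subseteq a'$, then $H(a)$ is a subgraph of $H(a')$.

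**Lemma 5.1** The following statements hold.

(i). $\tau\in M$ iff $\tau^{\downarrow a\cap\mathcal X}$ factors over $H(a)$ for every ancestral $a$.

(ii). A set $s$ is solid iff it is complete in $H([s])$. If $X,Y\in s$ are not linked, then $X\perp Y\mid([X,Y]\cap s)-\{X,Y\}$ holds in $M_s$.

(iii). Suppose $a$ is ancestral. Then $M_{a\cap\mathcal X}$ is the model of the subgraph of $\Gamma$ on $a$, and marginalization maps $M_s$ into $M_{a\cap s}$ for every $s$.

*Proof.* A nonadjacent pair of $H(a)$ gives an assertion of $\Sigma$ with scope $a\cap\mathcal X$. Conversely, an assertion of $\Sigma$ with scope $t$ is a separation in $H([t])$. These two facts give (i) and (ii). Statement (iii) follows from (i), because an intersection of ancestral sets is ancestral. ∎

**Districts** A *district* of an ancestral set $a$ is a component of the hidden part of its moral graph. The parents of a block $Q$ are pairwise joined, so its hidden parents, if any, lie in one district $k_a(Q)$. We say $Q$ is *attached* to that district. For a district $k$, let $\partial k$ be the set of its observed neighbors. Unless we name $a$, we mean districts of $v$.

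Suppose $Q$ has no child in $a$. A path in the moral graph of $a$ can leave $Q$ only through a parent of $Q$. Call an observed vertex of $Q$ an *entry* if it is joined to a hidden parent of $Q$ directly or through hidden vertices of $Q$, using edges of $\Gamma$. We will use the following consequences.

(E1) If $Q$ has hidden parents, its observed vertices adjacent to $k_a(Q)$ are exactly its entries. Every vertex outside $Q$ that is adjacent in $H(a)$ to a vertex of $Q$ is adjacent to $k_a(Q)$.

(E2) Suppose a path with hidden interior joins an observed $X\in Q$ to an observed vertex that is neither in $Q$ nor a parent of $Q$. Then it passes through a hidden parent of $Q$, and $X$ is an entry.

The next lemma is where the formula is used.[^4]

**Lemma 5.2** (*Leaders*) Suppose some formula densely generates $\Sigma$, and suppose a terminal block is attached to the district $k$. Then there is a vertex $U\in\partial k$, called a *leader* of $k$, with the following properties.

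(i). $U$ is linked to all other vertices of $\partial k$. Its block is attached to $k$ and has no child in $[\partial k]$.

(ii). Every block in $[\partial k]-[U]$ has all its parents in $k\cup\partial k$. It is attached to $k$ if it contains an observed vertex.

*Proof.* Put $a=[\partial k]$. From any vertex of $k$, follow undirected edges and forward arrows to a first observed vertex. That vertex is in $\partial k$, so $k\subseteq a$. A block with a parent in $k$ meets $k\cup\partial k$, so it lies in $a$. Thus every edge of the moral graph that meets $k$ is already present for $a$. In particular, every $s\subseteq\partial k$ with $[s]=a$ is solid.

Call the blocks of $a$ that have no child in $a$ *top* blocks. Each meets $\partial k$, and the given terminal block is one of them. If it is the only one, any of its vertices in $\partial k$ is a leader.

Suppose there are several. By (E2), each is attached to $k$, and its vertices in $\partial k$ are entries. Let $h$ contain one such vertex from each top block. Let $r$ consist of $h$ and the vertices of $\partial k$ outside the top blocks. Entries of one top block are linked to each other, and they are linked to the same vertices of other top blocks. So for (i) it suffices to find a member of $h$ linked to all other members of $r$.

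No member of $h$ lies in the ancestral closure of the rest of $r$. So Lemma 5.1(iii) supplies the hypothesis on marginals in the following two uses of Lemma 4.2. First, $h$ is solid, so it is connected by links. Second, $h\cup\{W\}$ is solid for each $W\in r-h$, so $W$ is linked to some member of $h$.

For $A\in h$, let $n(A)$ consist of $A$ and the members of $r$ linked to it. Choose $A$ with $n(A)$ of maximum size, and suppose $n(A)\ne r$. By the preceding paragraph, there are $B\in h$ linked to $A$ and $Y\in n(B)-n(A)$. By the choice of $A$, there is $X\in n(A)-n(B)$. Put $s=\{A,B,X,Y\}$.

Since $A$ and $B$ are linked, (E2) shows that their blocks are attached to the same district of $[s]$. By (E1), all four vertices are adjacent to this district. So $s$ is solid. But $A\notin[B,X]$ and $B\notin[A,Y]$. By Lemma 5.1(ii), $M_s$ satisfies

$$B\perp X\mid c_1\quad\text{and}\quad A\perp Y\mid c_2$$

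for some $c_1\subseteq\{Y\}$ and $c_2\subseteq\{X\}$. This contradicts Theorem 4.1. Hence $U=A$ satisfies (i).

For (ii), go through the blocks $Q$ of $a-[U]$ from last to first. Each contains a vertex of $\partial k$ or a parent of a later such block. By induction, it therefore meets $k\cup\partial k$. If $Q$ is entirely hidden, then $Q\subseteq k$, and its parents are in $k\cup\partial k$. Otherwise $Q$ contains some $X\in\partial k$. Neither $Q$ nor the block of $U$ has a child in $[X,U]$. By (E2), the path that links $X$ to $U$ passes through hidden parents of both blocks. So $Q$ is attached to $k$, and again its parents are in $k\cup\partial k$. ∎

**Lemma 5.3** Suppose some formula densely generates $\Sigma$. Then some terminal block either has no hidden parent, or contains a leader of the district to which it is attached.

*Proof.* Suppose every terminal block has a hidden parent. Among the leaders of their districts, choose a leader $U$, of a district $k$, with $[U]$ maximal. Suppose its block is not terminal. Take a terminal block $Q'$ with $U\in[Q']$. Let $k'$ be its district and $U'$ a leader of $k'$. Then $U\in[\partial k']$.

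If $U\in[U']$, maximality puts $U$ and $U'$ in the same block. If $U\notin[U']$, Lemma 5.2(ii) applies. In either case, the block of $U$ is attached to $k'$, so $k=k'$. But then $Q'\subseteq[\partial k]$, and the block of $U$ has a child in $[\partial k]$. This contradicts Lemma 5.2(i). ∎

We can now show that (ii) implies (iii) in each of the three cases of Theorem 2.1.

**Graphical Lists** We use induction on $|\mathcal X|$, the empty case being trivial. Take $Q$ from Lemma 5.3. Put $t=Q\cap\mathcal X$ and $r=\mathcal X-t$. The set $v-Q$ is ancestral. By Lemma 5.1(iii) and induction, $M_r=M(G')$ for a chain graph $G'$ on $r$.

Let $p$ be the set of neighbors of $t$ in $H(v)$ that lie in $r$, and put $a_0=[t\cup p]$. If $Q$ has no hidden parent, then $p$ is its set of parents, and $a_0=[Q]$. Otherwise $Q$ is attached to a district $k$ and contains a leader $U$. By (E1), $p=\partial k-t$ and $a_0=[\partial k]$. In both cases $p$ is complete in $H(a_0)$, and every edge of $H(v)$ that meets $t$ belongs to $H(a_0)$.

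The set $t$ is connected in $H(v)$. Form $G$ by adding it to $G'$ as a last block. Use the edges of $H(v)$ inside $t$, and direct the edges between $p$ and $t$ into $t$. By (2.1), $M(G)$ consists of the valuations

$$\tau=\tau'\oplus(\varphi\otimes\varphi^{\downarrow p}),\tag{5.1}$$

where $\tau'\in M_r$ and $\varphi$ factors over the subgraph of $H(v)$ on $t\cup p$.

Every $\tau\in M$ has this form. Take $\tau'=\tau^{\downarrow r}$, factor $\tau$ over $H(v)$, and let $\varphi$ combine the factors that meet $t$.

Conversely, suppose $\tau$ has the form (5.1). We check Lemma 5.1(i) for an ancestral set $a$. If $a$ avoids $Q$, the condition is inherited from $\tau'$. Otherwise put $a^+=a\cup a_0$. The marginal of $\tau$ for $a^+\cap\mathcal X$ combines a marginal of $\tau'$, which factors over $H(a^+-Q)$, with $\varphi\otimes\varphi^{\downarrow p}$, which factors over $H(a_0)$. So it factors over $H(a^+)$. If $Q$ has no hidden parent, then $a^+=a$, and we are done.

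Suppose $Q$ is attached to $k$. Summing out the observed vertices of $a^+-a$ can put $X,Y\in a\cap\mathcal X$ in a common factor only if they are joined, in the moral graph of $a^+$, by a path whose interior avoids $a\cap\mathcal X$. We must show that such $X$ and $Y$ are adjacent in $H(a)$. This is clear if the path lies in the moral graph of $a$.

If it does not, follow it from $X$ to the first edge outside that graph. This edge starts at a parent of a block in $a^+-a\subseteq[\partial k]-[U]$. By Lemma 5.2(ii), its starting vertex is in $k\cup\partial k$. That vertex is either $X$ or a hidden vertex reached from $X$ through hidden vertices. So $X\in\partial k$. Now $X$ is an entry of $Q$, or it lies outside $Q$ and is linked to $U$. By (E1), it is adjacent to $k_a(Q)$ in both cases. The same holds for $Y$. Hence $X$ and $Y$ are adjacent in $H(a)$, and $M=M(G)$.

**Unconditional Lists** Here marginalization maps $M_s$ into $M_{s'}$ for all $s'\subseteq s$. By Lemma 4.2, any two disjoint sets with no link between them are independent throughout $M$. These statements include the given list, so they define $M$.

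Let $\Gamma$ be the directed graph with one hidden common parent for each linked pair, and no other edges. For ancestral $a$, the graph $H(a)$ is the union of the complete graphs on the components of $a\cap\mathcal X$ under links. By Lemma 5.1(i), $M=M(\Gamma)$, and the graphical case applies.

**Network Formulas** A network formula has a diagram with at most one vertex of each type. Marginalization preserves this property, and so does combination, by the restriction on deleted variables. To condition on $r$, we divide by the monomial $|D_r|_r$. Its divisor edges inside $r$ occur in $D$ with at least the same multiplicity. So the division changes only edges inside $r$ and adds no vertex.

Let $D$ be such a diagram for a formula that densely generates $\Sigma$. Twins cannot arise during its reduction. Cancel pendants $P_m,\dots,P_1$, in this order, until a diagram $D^0$ without pendants remains. Define a chain graph $\Gamma$ whose blocks are the components of $D^0$, followed by $P_1,\dots,P_m$. The edges inside $P_i$, and the arrows from $\partial P_i$ into $P_i$, are given by adjacency at the time $P_i$ is cancelled.

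For $t\subseteq\mathcal X$, cancel from last to first only the sets $P_i$ outside $[t]$. The adjacency graph of the result is the moral graph of $[t]$, together with some isolated components of $D^0$. The result is also $t$-reduced. To see this, take any pendant of it, and continue cancelling the sets $P_i$ from last to first. There are no twins, so by Lemma 3.1 the pendant survives until it coincides with some $P_i$, and it is nonadjacent to those cancelled earlier. It is therefore a block with no child in $[t]$, and such a block meets $t$.

By Lemma 3.3, the assertions that hold for all values of the formula are exactly those in $\Sigma(\Gamma)$. Hence $\Sigma\subseteq\Sigma(\Gamma)$, and density gives $M(\Sigma)\subseteq M(\Gamma)$. So $M(\Sigma)=M(\Gamma)$, and the graphical case applies. This completes the proof of Theorem 2.1. ∎

## 6 CONCLUSION

A single independence assertion amounts to a recipe for building the joint valuation from freely chosen parts. For graphical lists and for unconditional lists, this remains true exactly as far as chain graphs without hidden variables. For any other list of these two kinds, every formula whose values obey the list stays a positive distance away from some distribution that also obeys it, however large the hidden frames are.

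We have not settled the case in which both the list and the formula are arbitrary. Theorem 4.1 gives only a necessary condition there. Our counterexamples use large observed frames, so they do not exclude formulas that work only for binary variables. We also make no claim about formulas designed for epistemic beliefs, possibilities, or belief functions alone.

[^1]: Every ancestral graph model arises from a directed acyclic graph by hiding some variables and conditioning on a fixed set $z$ of others [Richardson and Spirtes 2002]. To absorb the conditioning, replace the subgraph on $[z]$ by its moral graph and delete $z$. So these models are graphical in our sense.

[^2]: Without divisor edges, this is a form of the theorem that homomorphism counts distinguish finite structures [Lovász 1967, Kissinger 2014]. The height and the core in the proof are finite analogs of the rank and the kernel of a rayless graph [Schmidt 1983].

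[^3]: Recombining independent copies of the sources, as we do at the end of the proof, is familiar from multiparty communication complexity [Babai, Nisan, and Szegedy 1992] and from the inflation technique [Wolfe, Spekkens, and Fritz 2019]. Lemma 4.1 makes it applicable to formulas.

[^4]: The choice of a vertex of maximum degree is the classical argument for graphs with no induced path or cycle on four vertices [Wolk 1965]. Related obstructions on four vertices appear in [Pearl and Wermuth 1994] and [Evans 2023].
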